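\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathbf{m}}

\title[Exact asymptotics of Lipschitz continuous control]{On the exact asymptotics of generic Lipschitz continuous control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hamilton--Jacobi $Q$-learning replaces the value $Q(x)$ of a discounted control problem by the value $Q^L_p(x,a)$ over controls that are $L$-Lipschitz in the $\ell_p$ norm. We compute the resulting loss. We assume that the dynamics and the reward are smooth and bounded in $C^3$, that the discount exceeds twice the Lipschitz constant of the dynamics in the state, and that large actions are uniformly suboptimal. For a residual set of such data, in all dimensions and for almost every $x$, we prove that $L^{2/3}(Q(x)-Q^L_p(x,a))$ converges to an explicit integral along an optimal relaxed trajectory. The limit is positive exactly when no measurable control is optimal, which happens on a nonempty open set of data and states. Asymptotically optimal Lipschitz controls then oscillate between two actions with a frequency of order $L^{1/3}$. We identify its coefficient and show that, along a given relaxed trajectory, it is nondecreasing in $p$. The proof rests on a structure theorem: for these data and states, optimal relaxed controls mix at most two actions at almost every time.
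\end{abstract}

\maketitle

\section{Introduction}

$Q$-learning is built on a value function of the state and the action. In continuous time this function does not depend on the action, because a measurable control can leave its initial value at no cost. Kim, Shin and Yang~\cite{KSY} restored the dependence by admitting only $L$-Lipschitz controls, and based their algorithm HJDQN on the resulting function $Q^L(x,a)$. Cho and Kim~\cite{CK} asked how this restriction changes the problem. They proved that $Q^L$ converges to the classical value $Q$ and that $Q^{L+\ell}-Q^L\le C\ell/(L+\ell)$. They also gave a rate, never better than $L^{-1/2}$, assuming a unique maximizer in the Hamiltonian, decay of the data and some regularity of an optimal control. Finally, they measured the speed of the control in an $\ell_p$ norm and saw in experiments that the actions oscillate faster as $p$ grows. How the loss and the oscillation depend on $L$ and $p$ was left open.

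Related approximations have been studied through upper bounds; see~\cite{CGPT} for total variation penalties and~\cite{PV,V} for piecewise constant controls. The rates for singular perturbations in~\cite{CM} require smooth strictly convex Hamiltonians, which excludes the equation for $Q^L$. The closest exact results that we know come from the theory of microstructure. M\"uller~\cite{M} showed that minimizers of $\int\eps^2(v'')^2+((v')^2-1)^2+v^2$ have period of order $\eps^{1/3}$ and energy of order $\eps^{2/3}$, with explicit constants, and Alberti and M\"uller~\cite{AM} treated variable coefficients. The balance behind our exponents is theirs, and the cost of one transition is the weighted distance familiar from phase transitions~\cite{S}. In their models the two phases are prescribed and the relaxed minimizer is explicit. In a nonlinear control problem, an optimal relaxed control is a priori just a measurable family of measures. It need not be unique, and the second variation need not be coercive.

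In this paper, we work with smooth bounded data, a large discount and uniformly suboptimal large actions (Assumption~\ref{ass}). We prove that, for generic such data and almost every $x$,
\begin{equation}\label{eq:main}
\lim_{L\to\infty}L^{2/3}\big(Q(x)-Q^L_p(x,a)\big)
=\min_{\mu}\int_{\mathcal C_\mu}e^{-\gamma t}\,\frac{(3\kappa_0\kappa_1\sigma_p)^{2/3}}{2(\kappa_0+\kappa_1)}\dd t .
\end{equation}
The minimum is over the optimal relaxed controls $\mu$, and $\mathcal C_\mu$ is the open set of times at which $\mu$ mixes two actions. The numbers $\kappa_0,\kappa_1>0$ are second derivatives along the corresponding two Hamiltonian flows, and $\sigma_p$ is a weighted $\ell_p$ distance between the two actions. We also determine which relaxed controls the constraint can select and how fast asymptotically optimal controls oscillate. This gives a rigorous counterpart to the observation of~\cite{CK}.

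Two further results make this possible. The first is a summable form of the Goh condition~\cite{G}, valid for every optimal relaxed control, which lets us pass through the times at which nothing is known about $\mu$. Its proof adapts the monotone Lagrangian planes of Agrachev and Gamkrelidze~\cite{AG}. The second says that, for generic data and almost every initial state, optimal relaxed controls mix at most two actions, and do so in a nondegenerate way. It is in the spirit of the genericity theorems of~\cite{CJT,BS}. Those concern finitely many given vector fields, whereas here the actions being mixed are themselves unknown measurable functions of time.

\subsection*{Organization of paper}
Section~\ref{sec:pre} contains the setting. Section~\ref{sec:quant} studies optimal relaxed controls. In Section~\ref{sec:rate} we prove~\eqref{eq:main} under a nondegeneracy condition, and in Section~\ref{sec:gen} we show that this condition is generic. Section~\ref{sec:p} describes the roles of $L$ and $p$ and gives an example. Section~\ref{sec:dis} discusses the scope of the results. One technical lemma is proved in the Appendix.

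\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm or the Lebesgue measure, and $\|\cdot\|_p$ is the $\ell_p$ norm, $p\in[1,\infty]$.
\item We write $\tau:=L^{-1/3}$.
\item $\omega((\xi,\pi),(\xi',\pi')):=\xi\cdot\pi'-\xi'\cdot\pi$ is the symplectic form on $\R^{2n}$.
\item For a vector field $Y$, $Yh$ is the derivative of $h$ along $Y$, and $e^{\eta Y}$ is its flow at time $\eta$.
\item For a signed measure $\nu$ on the actions, $h(z,\nu):=\int h(z,a)\,\nu(\mathrm da)$.
\end{itemize}

\section{Setup and Preliminaries}\label{sec:pre}

Let $f:\R^n\times\R^m\to\R^n$, $r:\R^n\times\R^m\to\R$ and $\gamma>0$. For a measurable control $a(\cdot)$, put
\[
J(x,a(\cdot)):=\int_0^\infty e^{-\gamma t}r(x(t),a(t))\dd t,\qquad \dot x=f(x,a),\quad x(0)=x,
\]
and let $Q(x)$ be the supremum of $J(x,\cdot)$. Let $\mathcal A^L_p$ be the set of controls with $\|a(t)-a(t')\|_p\le L|t-t'|$, and
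\[
Q^L_p(x,a):=\sup\{J(x,a(\cdot)):a(\cdot)\in\mathcal A^L_p,\ a(0)=a\}.
\]
This is the viscosity solution of $\gamma Q^L_p-D_xQ^L_p\cdot f-L\|D_aQ^L_p\|_q-r=0$, $1/p+1/q=1$, considered in~\cite{KSY,CK}. For $z=(x,\psi)\in\R^{2n}$, define
\[
H(z,a):=\psi\cdot f(x,a)+r(x,a),\qquad g(z,a):=\sup_bH(z,b)-H(z,a),\qquad X(z,a):=(f,\ \gamma\psi-D_xH).
\]
The zeros of $g(z,\cdot)$ are called the \emph{maximizers} at $z$. Along any Lipschitz curve $z(t)$,
\begin{equation}\label{eq:dH}
\frac{\mathrm d}{\mathrm dt}\big(H(z,a)-H(z,b)\big)=\omega\big(X(z,a)-X(z,b),\dot z\big).
\end{equation}

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}
\item[(i)] $f$ and $r$ are $C^\infty$, and are bounded together with their derivatives up to order three.
\item[(ii)] $\gamma>2\lambda$, where $\lambda:=\sup|D_xf|$ (operator norm).
\item[(iii)] There are $P>\sup|D_xr|/(\gamma-\lambda)$ and $R,c_0>0$ such that $g(z,a)\ge c_0$ whenever $|\psi|\le P$ and $|a|\ge R$.
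\end{enumerate}
\end{assumption}

Only points $z$ with $|\psi|<P$ will be considered.

\subsection{Relaxed controls}
Embed $\R^m$ in $(\R^m\cup\{\infty\})\times C^2_{\rm loc}(\R^n;\R^{n+1})$ by $a\mapsto(a,f(\cdot,a),r(\cdot,a))$. The closure is a compact metric space to which $f$, $r$ and their first two $x$-derivatives extend continuously, and $g\ge c_0$ at the added points. A \emph{relaxed control} is a measurable family $\mu=(\mu_t)_{t\ge0}$ of probability measures on this space. In the usual weak topology the relaxed controls form a compact metrizable set in which the ordinary controls are dense~\cite{W}. Hence $Q(x)=\max_\mu J(x,\mu)$. We write $J(\mu)$ when $x$ is fixed.

Since $\gamma>2\lambda$, the functions $J(\cdot,\mu)$ are bounded in $C^2$ uniformly in $\mu$, so $Q$ is semiconvex. If $x_\mu$ is the trajectory of $\mu$, its costate is $\psi_\mu(t):=D_xJ(x_\mu(t),\mu_{t+\cdot})$. The \emph{pair} $z_\mu=(x_\mu,\psi_\mu)$ satisfies
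\[
\dot z_\mu=X(z_\mu,\mu_t),\qquad|\psi_\mu|\le\sup|D_xr|/(\gamma-\lambda).
\]
Both $J$ and $z_\mu$, the latter locally uniformly in time, depend continuously on $\mu$, on $x$, and on $(f,r)$ in the uniform $C^3$ norm.

We compare rewards through the functional
\[
S(z,\nu):=\int_0^\infty e^{-\gamma t}\big(H(z,\nu_t)-\psi\cdot\dot x\big)\dd t,\qquad S(z_\nu,\nu)=J(\nu).
\]

\begin{lemma}\label{lem:res}
Let $\nu$ be a relaxed control and $\tilde z=(y,\phi)$ a Lipschitz curve with $y(0)=x$ and $|\phi|\le P$. Suppose that the residual $\mathcal E:=\dot{\tilde z}-X(\tilde z,\nu_t)$ is integrable, and let $\delta:=\sup_t|\int_0^t\mathcal E|$. Then
\[
|\tilde z(t)-z_\nu(t)|\le C\delta e^{\lambda t},\qquad|J(\nu)-S(\tilde z,\nu)|\le C\delta\|\mathcal E\|_{L^1}.
\]
\end{lemma}

\begin{proof}
Write $\mathcal E=(\mathcal E_1,\mathcal E_2)$. Gronwall's inequality gives $|y-x_\nu|\le\delta e^{\lambda t}$. The function $d=\phi-\psi_\nu-\int_0^t\mathcal E_2$ is bounded and solves $\dot d=(\gamma-D_xf^\top)d+O(\delta e^{\lambda t})$. Integrating from infinity and using $\gamma>2\lambda$, we get $|d|\le C\delta e^{\lambda t}$.

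Replacing $\phi$ by $\psi_\nu$ changes $S(\tilde z,\nu)$ by $\int e^{-\gamma t}(\phi-\psi_\nu)\cdot\mathcal E_1=O(\delta\|\mathcal E\|_{L^1})$. An integration by parts gives
\[
S((y,\psi_\nu),\nu)-J(\nu)=\int_0^\infty e^{-\gamma t}\big(H(y,\psi_\nu,\nu_t)-H(z_\nu,\nu_t)-D_xH(z_\nu,\nu_t)\cdot(y-x_\nu)\big)\dd t=O(\delta^2),
\]
and $\delta\le\|\mathcal E\|_{L^1}$.
\end{proof}

Taking for $\tilde z$ the pair of another control, we obtain, with $\mathcal E=X(z_\nu,\nu_t-\nu'_t)$,
\begin{equation}\label{eq:first}
|z_{\nu'}-z_\nu|\le Ce^{\lambda t}\|\mathcal E\|_{L^1},\qquad
J(\nu')-J(\nu)=\int_0^\infty e^{-\gamma t}H(z_\nu,\nu'_t-\nu_t)\dd t+O(\|\mathcal E\|_{L^1}^2).
\end{equation}
This contains the maximum principle: if $\mu$ is optimal, then for a.e.\ $t$ the measure $\mu_t$ is supported on the maximizers at $z_\mu(t)$, and in particular on $\{|a|\le R\}$.

\subsection{Simple and double points}
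Suppose that a point has exactly two maximizers and that $D_a^2H<0$ at both. On a neighborhood of the point, which we call a \emph{chart}, they continue to smooth nondegenerate local maximizers $\alpha_0(z),\alpha_1(z)$, and every maximizer is one of these two. On a chart, put
\begin{gather*}
h_i(z):=H(z,\alpha_i(z)),\qquad X_i(z):=X(z,\alpha_i(z))=(D_\psi h_i,\ \gamma\psi-D_xh_i),\\
s:=h_1-h_0,\qquad Y:=X_1-X_0=(D_\psi s,-D_xs),\qquad\mm(u,z):=(1-u)\delta_{\alpha_0(z)}+u\delta_{\alpha_1(z)}.
\end{gather*}
Since $Ys=0$, we may define $w:=X_0s=X_1s$. Let
\begin{equation}\label{eq:kappa}
\kappa_i:=X_iX_i(h_i-h_{1-i}),\qquad\kappa:=\kappa_0+\kappa_1=Yw.
\end{equation}
If $\nu_t=\mm(u(t),z_\nu(t))$ on an interval, then along $z_\nu$ we have
\begin{equation}\label{eq:s}
\dot z_\nu=X_0+uY,\qquad\dot s=w,\qquad\ddot s=u\kappa_1-(1-u)\kappa_0.
\end{equation}

\begin{definition}
A point $z$ is \emph{simple} if it has exactly one maximizer. It is \emph{double} if it has exactly two, $D^2_aH<0$ at both, and $\kappa_0\kappa_1\ne0$. An optimal relaxed control $\mu$ is \emph{regular} if $z_\mu(t)$ is simple or double for a.e.\ $t$. A state $x$ is \emph{regular} if all optimal relaxed controls from $x$ are regular.
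\end{definition}

If the maximizer is always unique, as assumed in~\cite[Assumption 4.3]{CK}, then every state is regular.

\section{Some quantitative properties of optimal relaxed controls}\label{sec:quant}

\subsection{A summable Goh condition}
We start with a fact from linear algebra. The matrices $P_k$ in its proof are the covariances of the Kalman filter, and their graphs are monotone Lagrangian planes as in~\cite{AG}.

\begin{lemma}\label{lem:matrix}
Let $\xi_1,\dots,\xi_N,\pi_1,\dots,\pi_N\in\R^d$, and suppose that the matrix $M_{ij}=\xi_{\min(i,j)}\cdot\pi_{\max(i,j)}$ is positive semidefinite. Then
\[
\sum_{i<N}|\xi_i\cdot\pi_{i+1}-\xi_{i+1}\cdot\pi_i|\le(d+1)\max_i|\xi_i+\pi_i|^2.
\]
\end{lemma}

\begin{proof}
Appending the coordinate $\eps i$ to $\xi_i$ and $\eps$ to $\pi_i$ adds the positive definite matrix $\eps^2\min(i,j)$ to $M$. It therefore suffices to prove the bound with $d$ in place of $d+1$ when $M>0$.

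Let $M_k$ be the leading $k\times k$ block of $M$, let $U_k$ have columns $\xi_1,\dots,\xi_k$, and put $P_k=U_kM_k^{-1}U_k^\top$. The last column of $M_k$ is $U_k^\top\pi_k$, so $P_k\pi_k=\xi_k$. The formula
\[
y\cdot P_ky=\max_{c\in\R^k}(2y\cdot U_kc-c\cdot M_kc)
\]
shows that $0\le P_1\le P_2\le\cdots$. Hence the matrices $R_k=(\mathrm{Id}+P_k)^{-1}$ decrease and lie between $0$ and $\mathrm{Id}$. With $y_k=\xi_k+\pi_k$ we have $\pi_k=R_ky_k$, and
\[
|\xi_i\cdot\pi_{i+1}-\xi_{i+1}\cdot\pi_i|=|y_i\cdot(R_i-R_{i+1})y_{i+1}|\le|y_i||y_{i+1}|\operatorname{tr}(R_i-R_{i+1}).
\]
The traces add up to at most $d$.
\end{proof}

For an optimal $\mu$ and an open interval $\Delta$, let $K_\Delta$ be the support of $\int_\Delta\mu_t\dd t$. Each of its points is a maximizer at some time in $\overline\Delta$. Thus
\begin{equation}\label{eq:gap}
g(z_\mu(t),a)\le C|\Delta|\qquad(t\in\Delta,\ a\in K_\Delta).
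\end{equation}
Put $\omega_\Delta:=\sup\{|\omega(X(z_\mu(t),a),X(z_\mu(t),b))|:t\in\Delta,\ a,b\in K_\Delta\}$.

\begin{proposition}\label{prop:goh}
For every optimal relaxed control $\mu$ and every finite family of disjoint open intervals $\Delta\subset(0,T)$,
\[
\sum_\Delta\omega_\Delta\le C_T,
\]
where $C_T$ depends only on $T$ and the data. In particular, for a.e.\ $t$,
\begin{equation}\label{eq:goh}
\omega(X(z_\mu(t),a),X(z_\mu(t),b))=0\qquad\text{for all }a,b\in\operatorname{supp}\mu_t.
\end{equation}
\end{proposition}

\begin{proof}
Add the elapsed time $\vartheta$ and the collected reward $\varrho$ to the state, and put
\[
\mathbf x=(x,\vartheta,\varrho),\qquad F_a(\mathbf x)=(f(x,a),1,e^{-\gamma\vartheta}r(x,a)),\qquad G_t(\mathbf x)=\varrho+e^{-\gamma\vartheta}J(x,\mu_{t+\cdot}).
\]
For a bounded Borel function $\varphi(t,a)$ and small $|\eps|$, solve
\[
\dot{\mathbf x}=\int(1+\eps\varphi(t,a))F_a(\mathbf x)\,\mu_t(\mathrm da),\qquad\mathbf x(0)=\mathbf x_0:=(x,0,0).
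\]
With $\vartheta$ as the new time, $G_T(\mathbf x(T))$ is the reward of a relaxed control. It is therefore largest at $\eps=0$.

Let $\Phi_t$ be the flow for $\eps=0$, so that $G_t\circ\Phi_t=G_0$, and let $U_{t,a}$ be the pullback of $F_a$ by $\Phi_t$. Then $\mathbf y=\Phi_t^{-1}(\mathbf x)$ solves $\dot{\mathbf y}=\eps\int\varphi\,U_{t,a}(\mathbf y)\,\mu_t(\mathrm da)$, and $G_T(\mathbf x(T))=G_0(\mathbf y(T))$. Put
\[
\xi(t,a)=U_{t,a}(\mathbf x_0),\qquad\pi(t,a)=-D(U_{t,a}G_0)(\mathbf x_0).
\]
These functions are continuous, and they are bounded and Lipschitz in $t$ with constant $C_T$. The sign of the coefficient of $\eps^2$ in $G_0(\mathbf y(T))$ gives, with $\bar\mu=\mu_t(\mathrm da)\dd t$ on $[0,T]\times\R^m$,
\[
\iint_{t<t'}\varphi(t,a)\varphi(t',a')\,\xi(t,a)\cdot\pi(t',a')\dd\bar\mu\dd\bar\mu\ge0.
\]
Let $(t_i,a_i)\in\operatorname{supp}\bar\mu$ with $t_1<\dots<t_N$. Take $\varphi=\sum c_i\mathbf 1_{V_i}/\bar\mu(V_i)$, where the neighborhoods $V_i$ shrink to $(t_i,a_i)$. The time marginal of $\bar\mu$ has no atoms, so each diagonal term receives the weight $1/2$. In the limit, $\xi_i=\xi(t_i,a_i)$ and $\pi_i=\pi(t_i,a_i)$ satisfy the hypothesis of Lemma~\ref{lem:matrix}.

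At equal times, a direct computation gives
\begin{align*}
\xi(t,a)\cdot\pi(t,b)-\xi(t,b)\cdot\pi(t,a)&=-([F_a,F_b]G_t)(\Phi_t(\mathbf x_0))\\
&=e^{-\gamma t}\big(\omega(X(z,a),X(z,b))-\gamma H(z,a)+\gamma H(z,b)\big),
\end{align*}
where $z=z_\mu(t)$. Over each $\Delta$ choose two points of $\operatorname{supp}\bar\mu$, at different times, whose actions nearly realize $\omega_\Delta$. Lemma~\ref{lem:matrix}, the Lipschitz continuity in $t$ and~\eqref{eq:gap} give $\sum\omega_\Delta\le C_T+C_T\sum|\Delta|$.

For a partition of mesh $\ell$ this yields $\sum|\Delta|\omega_\Delta\le C_T\ell$. Letting $\ell\to0$ proves~\eqref{eq:goh}.
\end{proof}

\subsection{Changing the weights of two actions}
The next lemma is a form of the Goh transformation~\cite{G}. No optimality is assumed in it.

\begin{lemma}\label{lem:ex}
Let $I$ be a finite union of disjoint compact intervals, and assign to each a compact subset of a chart. Let $\nu$ be a relaxed control such that, on each interval, $z_\nu$ stays in the assigned set and $\nu_t=\mm(u(t),z_\nu(t))$. Let $\zeta\in W^{2,\infty}(I)$ and $\eta=\dot\zeta$ satisfy
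\[
|\zeta|\le M\tau^2,\qquad|\eta|\le M\tau,\qquad\eta|_{\partial I}=0,\qquad0\le u+\dot\eta\le1.
\]
Put $\tilde z=e^{\eta Y}(z_\nu)$ and $\tilde\nu=\mm(u+\dot\eta,\tilde z)$ on $I$, and $\tilde z=z_\nu$, $\tilde\nu=\nu$ elsewhere. Then $|z_{\tilde\nu}-\tilde z|\le C\tau^2e^{\lambda t}$ for small $\tau$, and
\begin{equation}\label{eq:ex}
J(\tilde\nu)-J(\nu)=\int_Ie^{-\gamma t}\Big(s(z_\nu)\dot\eta-\frac12\kappa(z_\nu)\eta^2\Big)\dd t+O(\tau^3).
\end{equation}
The constants depend only on the data, $I$, the compact sets and $M$.
\end{lemma}

\begin{proof}
Write $z=z_\nu$. The flow of $Y$ preserves $Y$, so the residual of $(\tilde z,\tilde\nu)$ on $I$ is
\[
De^{\eta Y}(z)X_0(z)-X_0(\tilde z)=\eta\,(DY\,X_0-DX_0\,Y)(z)+O(\tau^2).
\]
It is $O(\tau)$. Since $\eta=\dot\zeta$ and $z$ is Lipschitz, its primitive is $O(\tau^2)$. Lemma~\ref{lem:res} gives the first claim and $J(\tilde\nu)=S(\tilde z,\tilde\nu)+O(\tau^3)$.

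For $\eps\in[0,1]$, let $z_\eps=e^{\eps\eta Y}(z)$ and $\nu_\eps=\mm(u+\eps\dot\eta,z_\eps)$. We have $Ys=0$ and $Yh_0=\gamma\psi\cdot D_\psi s-w$. After an integration by parts,
\[
\frac{\mathrm d}{\mathrm d\eps}S(z_\eps,\nu_\eps)=\int_Ie^{-\gamma t}\Big(s(z_\eps)\dot\eta+\eta\Big(\frac{\mathrm d}{\mathrm dt}s(z_\eps)-w(z_\eps)\Big)\Big)\dd t.
\]
Here $s(z_\eps)=s(z)$, its time derivative is $w(z)$, and $w(z_\eps)=w(z)+\eps\eta\kappa(z)+O(\tau^2)$. Integration in $\eps$ proves~\eqref{eq:ex}.
\end{proof}

For an optimal $\mu$, let $\mathcal C_\mu$ be the interior of the set of times $t>0$ at which $z_\mu(t)$ is double. The sign in the next statement is the generalized Legendre--Clebsch condition; see~\cite[Chapter 20]{AS}.

\begin{proposition}\label{prop:arc}
Let $\mu$ be optimal. Almost every time at which $z_\mu$ is double belongs to $\mathcal C_\mu$. On $\mathcal C_\mu$ we have $\kappa_0,\kappa_1>0$ and, almost everywhere,
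\[
\mu_t=\mm(\theta,z_\mu),\qquad\theta:=\kappa_0/\kappa\in(0,1).
\]
\end{proposition}

\begin{proof}
Let $t_0>0$ be a double time that is a density point of the double times. Near $t_0$ we have $\mu_t=\mm(u,z_\mu)$, with $u=1$ where $s>0$ and $u=0$ where $s<0$, and the double times form the set $E=\{s=0\}$. Since $\ddot s=0$ a.e.\ on $E$, \eqref{eq:s} shows that $\kappa_0$ and $\kappa_1$ have the same sign and that $u=\kappa_0/\kappa$ a.e.\ on $E$. Near $t_0$ this ratio stays away from $0$ and $1$.

Suppose that $\kappa<0$. Take a short interval $I\ni t_0$ in which $E$ has density at least $0.95$, and divide it into cells of length $\tau$. In at least half of the cells, $E$ has density at least $0.9$. In such a cell, let $F$ be the set of $t$ in the first third for which $t$, $t+\tau/3$ and $t+2\tau/3$ lie in $E$. Then $|F|\ge\tau/5$. For a small fixed $c>0$, put
\[
\ddot\zeta=c(\mathbf 1_F-2\cdot\mathbf 1_{F+\tau/3}+\mathbf 1_{F+2\tau/3}).
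\]
This function is orthogonal to $1$ and $t$, so we can take $\zeta=\dot\zeta=0$ at both ends of the cell. Moreover $\int\dot\zeta^2\ge c'\tau^3$ over the cell. Put $\zeta=0$ in the other cells. Then $s\ddot\zeta=0$, and~\eqref{eq:ex} gives a gain of at least $c''\tau^2-O(\tau^3)$. This contradicts optimality.

Thus $\kappa_0,\kappa_1>0$. By~\eqref{eq:s}, $|s|$ is strictly convex on each component of $\{s\ne0\}$ near $t_0$, so no such component lies between two zeros of $s$. There are zeros arbitrarily close to $t_0$ on both sides. Hence $s=0$ near $t_0$.
\end{proof}

\section{Exact rate of convergence of $Q^L_p(x,a)$ to $Q(x)$}\label{sec:rate}

At a double point, define
\[
\sigma_p(z):=\inf\Big\{\int_0^1g(z,\Gamma)\|\dot\Gamma\|_p\dd t:\ \Gamma\text{ is Lipschitz},\ \Gamma(0)=\alpha_0(z),\ \Gamma(1)=\alpha_1(z)\Big\}.
\]
This function is positive and continuous on the double points. Indeed, outside the $\rho$-balls around $\alpha_0(z)$ and $\alpha_1(z)$, the weight $g(z,\cdot)$ has a positive lower bound and $g(z',\cdot)/g(z,\cdot)\to1$ uniformly as $z'\to z$. Inside these balls a path can be replaced by a segment at cost $O(\rho)$.

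When $\kappa_0,\kappa_1>0$, put
\begin{equation}\label{eq:Psi}
\beta:=\kappa\theta^2(1-\theta)^2,\qquad\Omega_p:=\Big(\frac{\beta}{3\sigma_p}\Big)^{1/3},\qquad\Psi_p:=\frac{(3\kappa_0\kappa_1\sigma_p)^{2/3}}{2(\kappa_0+\kappa_1)}.
\end{equation}
These quantities do not depend on the labeling of the maximizers. The number $\Psi_p$ is the minimum of $\sigma_p\Omega+\beta/(6\Omega^2)$ over $\Omega>0$. It is attained at $\Omega_p$, where
\begin{equation}\label{eq:split}
\sigma_p\Omega_p=\frac23\Psi_p,\qquad\frac{\beta}{6\Omega_p^2}=\frac13\Psi_p.
\end{equation}
For a regular optimal control $\mu$, set
\[
\mathcal W_p(\mu):=\int_{\mathcal C_\mu}e^{-\gamma t}\Psi_p(z_\mu(t))\dd t.
\]

\subsection{Upper bound for the loss}

\begin{proposition}\label{prop:up}
Let $R'\ge R$.
\begin{enumerate}
\item[(i)] $e_L:=\sup\{Q(x)-Q^L_p(x,a):x\in\R^n,\ |a|\le R'\}=O(L^{-2/3})$.
\item[(ii)] If $\mu$ is a regular optimal control from $x$ and $|a|\le R'$, then
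\[
\limsup_{L\to\infty}L^{2/3}\big(Q(x)-Q^L_p(x,a)\big)\le\mathcal W_p(\mu).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu$ be optimal and $z=z_\mu$. Fix $T\ge1$ and $\eps\in(0,1]$. For (i), let $I=\emptyset$. For (ii), let $I\subset\mathcal C_\mu\cap(0,T)$ be a finite union of disjoint compact intervals, each mapped by $z$ into a chart. Put $B=[0,T]\setminus I$. We modify $\mu$ on $[0,T]$ in three steps. The constants $C_T$ do not depend on $I$, $\eps$, $x$ or $\mu$.

\emph{Step 1: oscillation on $I$.} Divide $I$ into cells, a cell near $t$ having length $d=(2+o(1))\tau/\Omega_p(z(t))$. On each cell, let $\tilde u$ be the indicator of the subinterval that has the same integral and first moment as $\theta$. Its center is within $O(d^2)$ of the center of the cell. The equation $\ddot\zeta=\tilde u-\theta$ has a solution with $\zeta=\dot\zeta=0$ at the ends of all cells. The mean of $\dot\zeta^2$ on a cell is $(1+o(1))\theta^2(1-\theta)^2d^2/12$. Since $s=0$ on $I$, Lemma~\ref{lem:ex} and~\eqref{eq:split} give a control $\nu^1$ with
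\[
Q(x)-J(\nu^1)=\frac{\tau^2}3\int_Ie^{-\gamma t}\Psi_p\dd t+o(\tau^2).
\]
On $I$ it is an ordinary control with two jumps per cell, and it is Lipschitz between the jumps uniformly in $L$. Its pair $z^1$ satisfies $z^1=z+O(\tau^2)$ on $B$.

\emph{Step 2: a step control on $B$.} Let $\ell=\eps\tau$, so that $|z^1-z|\le\ell$ on $B$ for large $L$. Divide $B$ into cells $\Delta$ of length between $\ell/2$ and $\ell$, with left ends $t_\Delta$. By Carath\'eodory's theorem, there is a step control on $\Delta$ with at most $2n+2$ pieces and values in $K_\Delta$ that gives $X(z^1(t_\Delta),\cdot)$ and $H(z^1(t_\Delta),\cdot)$ the same integrals over $\Delta$ as $\mu$ does. Let $\nu^2$ be the resulting control, put $\chi_t=\nu^2_t-\nu^1_t$, and define
\[
Z(t)=(\Xi(t),\Pi(t)):=\int_{t_\Delta}^tX(z^1(t_\Delta),\chi_{t'})\dd t'\qquad(t\in\Delta).
\]
Then $Z=O(\ell)$, and $Z$ vanishes at the ends of each cell. Extend it by zero. The residual of $(z^1+Z,\nu^2)$ is $O(\ell)$ and supported in $\overline B$, so Lemma~\ref{lem:res} gives $|J(\nu^2)-S(z^1+Z,\nu^2)|\le C_T\ell^2$.

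We expand $S$ in $Z$. The curve $z^1$ is stationary for $S(\cdot,\nu^1)$, and $D_zH(z^1,\chi_t)\cdot Z=\dot\Xi\cdot\Pi-\dot\Pi\cdot\Xi+O(\ell^2)$. Therefore
\[
\Big|J(\nu^2)-J(\nu^1)-\sum_\Delta\int_\Delta e^{-\gamma t}\big(H(z^1,\chi_t)-\dot\Pi\cdot\Xi\big)\dd t\Big|\le C_T\ell^2.
\]
Both terms of the integral over $\Delta$ are $O(\ell^2(\omega_\Delta+\ell))$. For the second, this follows from $\int_\Delta\dot\Pi\cdot\Xi=\frac12\int_\Delta\omega(Z,\dot Z)$. For the first, fix $b\in K_\Delta$ and let $h(t,a)=e^{-\gamma t}(H(z^1(t),a)-H(z^1(t),b))$. By~\eqref{eq:dH} and~\eqref{eq:gap}, $\partial_th=O(\omega_\Delta+\ell)$ on $\Delta\times K_\Delta$, while $\int_\Delta h(t_\Delta,\chi_t)\dd t=0$. Proposition~\ref{prop:goh} now yields
\[
|J(\nu^2)-J(\nu^1)|\le C_T\eps^2\tau^2.
\]

\emph{Step 3: removing the jumps.} On $[0,T]$, $\nu^2$ is an ordinary control. Extend it by $a$ to negative times, and write it as $a^c+a^I+a^B$. Here $a^c$ is $C_0$-Lipschitz in the $\ell_p$ norm with $C_0$ independent of $L$, the step function $a^I$ carries the jumps of Step 1, and the step function $a^B$ carries all other jumps.

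Replace a jump of $a^I$ at time $t$ by a transition at $\ell_p$ speed $L-C_0$ along a path $\Gamma$ that joins the two values of the control and satisfies $\int g(z(t),\Gamma)\|\dot\Gamma\|_p\le(1+\eps)\sigma_p(z(t))$. By compactness of $I$, these paths can be chosen with bounded length. Replace $a^B$ by its average over $[t-C_1/L,t]$. The oscillation of $a^B$ on such a window is bounded in terms of $m$ and $R'$, so the average has speed at most $L/2$ for a suitable $C_1=C_1(m,R')$. The jumps of $a^I$ are at distance at least $c\tau$ from each other and from $B$. For large $L$ the modifications therefore do not overlap, and we obtain an $L$-Lipschitz control on $[0,T]$ that starts at $a$ and ends in $\{|b|\le R'\}$. Continue it by $\mu$ after $T$, and call the result $\nu^3$.

Let $d_L(t)\le2R$ be the diameter of the set of all maximizers at the points $z(t')$ with $|t'-t|\le2\ell$. The total variation of $a^B$ is at most $C\ell^{-1}\int_Bd_L\dd t+O(1)$. The whole modification has $L^1$ norm $O(\tau^2)$, and $z_{\nu^2}\to z$ on $[0,T]$. By~\eqref{eq:first}, each transition in $I$ costs at most $e^{-\gamma t}(1+\eps+o(1))\sigma_p/L$. Using~\eqref{eq:split}, we get
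\[
J(\nu^2)-J(\nu^3)\le\frac{2(1+\eps)}3\tau^2\int_Ie^{-\gamma t}\Psi_p\dd t+\frac{C\tau^2}\eps\int_Bd_L\dd t+o(\tau^2).
\]

\emph{Step 4: conclusion.} Dynamic programming gives $Q^L_p(x,a)\ge J(\nu^3)-e^{-\gamma T}e_L$. When $I=\emptyset$ and $T=\eps=1$, all the estimates are uniform in $x$, $a$ and $\mu$. Thus $e_L\le C\tau^2+e^{-\gamma}e_L$, and (i) follows because $e_L$ is finite.

If $z(t)$ is simple, then $d_L(t)\to0$. For regular $\mu$, this holds for a.e.\ $t\notin\mathcal C_\mu$ by Proposition~\ref{prop:arc}. Hence the upper limit in (ii) is at most
\[
(1+\eps)\mathcal W_p(\mu)+C_T\eps^2+\frac C\eps|\mathcal C_\mu\cap B|+Ce^{-\gamma T}.
\]
Choose $I$ so that $|\mathcal C_\mu\cap B|\to0$, then let $\eps\to0$, and finally let $T\to\infty$.
\end{proof}

\subsection{Lower bound for the loss}
We improve a given Lipschitz control on many short intervals. No relaxed control earns more than $Q(x)$, so the total improvement bounds the loss from below. No coercivity of the second variation is needed.

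Let $\mu$ be optimal and $I\subset\mathcal C_\mu$ a compact interval. Label the two maximizers continuously along $I$. For small $\rho>0$, the sets $\{(t,b):t\in I,\ |b-\alpha_i(z_\mu(t))|\le\rho\}$ are two disjoint tubes. For an interval $\Delta\subset I$, let $N_\rho(a(\cdot),\Delta)$ be the number of passages of the graph of $a(\cdot)$ from one tube to the other within $\Delta$. Cutting $\Delta$ in two changes the total count by at most one. Put
\[
\Theta(y):=\frac{2y}3+\frac1{3y^2}.
\]
This function is strictly convex on $(0,\infty)$, with minimum $\Theta(1)=1$.

\begin{lemma}\label{lem:low}
Let $\eps\in(0,1)$. For every sufficiently small $\rho$ there is $\delta>0$ with the following property. Let $\Delta=[t_0,t_1]\subset I$ with $|\Delta|\le\delta$, and let a bar denote evaluation at $z_\mu(t_0)$. Along a sequence $L\to\infty$, let $\nu_L\to\mu$ be relaxed controls that coincide on $\Delta$ with some $a_L\in\mathcal A^L_p$. Suppose that
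\[
Q(x)-J(\nu_L)=O(\tau^2),\qquad\tau N_\rho(a_L,\Delta)\to y\,\bar\Omega_p|\Delta|,\quad y\in[0,\infty].
\]
Then $0<y<\infty$, and there are relaxed controls $\tilde\nu_L\to\mu$, equal to $\nu_L$ outside $\Delta$, such that
\[
\liminf\tau^{-2}\big(J(\tilde\nu_L)-J(\nu_L)\big)\ge(1-\eps)^2e^{-\gamma t_0}\bar\Psi_p|\Delta|\,\Theta(y).
\]
\end{lemma}

\begin{proof}
Write $z=z_\mu$ and $N=N_\rho(a_L,\Delta)$. For small $\delta$, $z(\Delta)$ lies in a chart. Let $u=u_L:\Delta\to\{0,1\}$ be a step function with $N$ jumps that equals $i$ whenever $a_L$ is in the $i$th tube. Since $\nu_L\to\mu$, we have $a_L-\alpha_u(z)\to0$ in measure on $\Delta$, and $u\rightharpoonup\theta=\theta(z(t))$.

\emph{Step 1: removing the transitions.} To a continuous curve $z'$ on $\Delta$ near $z$, associate the control equal to $\alpha_u(z')$ on $\Delta$ and to $\nu_L$ elsewhere, and then the restriction of its pair to $\Delta$. By~\eqref{eq:first}, this map is $\frac12$-Lipschitz in the uniform norm if $\delta$ is small. It moves $z$ by $o(1)$, so it has a fixed point $\hat z=z+o(1)$. The corresponding control $\hat\nu$ has pair $\hat z$ on $\Delta$ and equals $\mm(u,\hat z)$ there. Put
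\[
G=h_u(\hat z)-H(\hat z,a_L),\qquad d=\min(1,|a_L-\alpha_u(\hat z)|).
\]
In the tubes, $H(\hat z,\cdot)$ is uniformly concave. Outside them, $G=g(z,a_L)+o(1)$ has a positive lower bound that depends only on $\rho$ and $I$. Hence $G\ge c_\rho d^2$ for large $L$. Apply~\eqref{eq:first} at $\hat\nu$, and then the Cauchy--Schwarz inequality:
\[
J(\hat\nu)-J(\nu_L)\ge\int_\Delta e^{-\gamma t}G\dd t-C|\Delta|\int_\Delta d^2\dd t\ge(1-\eps)e^{-\gamma t_0}\int_\Delta G\dd t,
\]
provided that $\delta$ is small in terms of $\rho$. During a passage, $G/g(z(t_0),a_L)$ is close to $1$ and $\|\dot a_L\|_p\le L$. The ends of the passage are within $2\rho$ of the two maximizers at $z(t_0)$. If $\rho$ and then $\delta$ are small, each passage therefore contributes at least $(1-\eps)\bar\sigma_p/L$ to $\int G$. Thus
\begin{equation}\label{eq:gain1}
J(\hat\nu)-J(\nu_L)\ge(1-\eps)^2e^{-\gamma t_0}\bar\sigma_pN\tau^3.
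\end{equation}
Since $J(\hat\nu)\le Q(x)$, it follows that $y<\infty$.

\emph{Step 2: removing the oscillation.} Let $\ell=A\tau$, with $A$ a large constant, and solve
\[
\tilde u-\ell^2\ddot{\tilde u}=u\quad\text{in }\Delta,\qquad\dot{\tilde u}=0\quad\text{on }\partial\Delta.
\]
Then $0\le\tilde u\le1$. Put $\zeta=\ell^2\tilde u$ and $\eta=\dot\zeta$. We have $\dot\eta=\tilde u-u$, and $|\eta|\le C\ell$ by interpolation. Lemma~\ref{lem:ex}, applied to $\hat\nu$, defines $\tilde\nu_L$, and $\tilde\nu_L\to\mu$ because $\tilde u\rightharpoonup\theta$.

The functions $s$ and $w$ vanish along $z$. By~\eqref{eq:s}, $e^{-\gamma t}s(\hat z)$ therefore tends to zero in $C^1(\Delta)$, and its second derivative is $k(u-\theta)+o(1)$, where $k(t)=e^{-\gamma t}\kappa(z(t))$. Let $v=\tilde u-\theta$, so that $u-\theta=v-\dot\eta$. Integrating by parts twice and using $u\rightharpoonup\theta$, we find
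\[
\int_\Delta e^{-\gamma t}s(\hat z)\dot\eta\dd t=\ell^2\int_\Delta k(v-\dot\eta)v\dd t+o(\tau^2)=\int_\Delta k(\ell^2v^2+\eta^2)\dd t+o(\tau^2).
\]
The last equality is one more integration by parts, in which $k$ and $\theta$ are Lipschitz. By~\eqref{eq:ex},
\begin{equation}\label{eq:energy}
J(\tilde\nu_L)-J(\hat\nu)=\int_\Delta k\Big(\ell^2v^2+\frac12\eta^2\Big)\dd t+o(\tau^2).
\end{equation}

Let $(t',t'')$ be the $j$th maximal interval on which $u$ is constant, and let $\tau d_j$ be its length. Put $c_j=|u-\bar\theta|$ on it, and $\varphi=(t-t')(t''-t)/2$. Then $\int\varphi(u-\theta)=\int(\varphi v+\dot\varphi\eta)$, and
\[
\int\varphi=\int\dot\varphi^2=\frac{(\tau d_j)^3}{12},\qquad\int\varphi^2=\frac{(\tau d_j)^5}{120}.
\]
For small $\delta$, the Cauchy--Schwarz inequality gives
\[
\int_{t'}^{t''}k\Big(\ell^2v^2+\frac12\eta^2\Big)\dd t\ge(1-\eps)e^{-\gamma t_0}\frac{\bar\kappa c_j^2\tau^3}{24}\cdot\frac{d_j^3}{1+d_j^2/(20A^2)}.
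\]
Fix $\Lambda>0$ and put $d_j^*=(1-c_j)\Lambda$. If $A$ is large, the last fraction is at least $(1-\eps)(3(d_j^*)^2d_j-2(d_j^*)^3)$. For $d_j\le2\Lambda$ this follows from the convexity of the cube. For larger $d_j$ it follows because the fraction divided by $d_j$ is increasing. Now $\bar\kappa c_j^2(d_j^*)^2=\bar\beta\Lambda^2$ and $\sum d_j=|\Delta|/\tau$. The values of $u$ alternate, so $\sum d_j^*=\Lambda N/2+O(1)$. Summing in~\eqref{eq:energy}, we obtain
\begin{equation}\label{eq:gain2}
\liminf\tau^{-2}\big(J(\tilde\nu_L)-J(\hat\nu)\big)\ge(1-\eps)^2e^{-\gamma t_0}\frac{\bar\beta\Lambda^2}{24}\,(3-\Lambda y\bar\Omega_p)\,|\Delta|.
\end{equation}
If $y=0$, the right side is unbounded in $\Lambda$, contrary to $Q(x)-J(\nu_L)=O(\tau^2)$. Hence $y>0$. Take $\Lambda=2/(y\bar\Omega_p)$, add~\eqref{eq:gain1} and~\eqref{eq:gain2}, and use~\eqref{eq:split}.
\end{proof}

\subsection{The asymptotic formula}
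We now state the first main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $x$ be a regular state, $a\in\R^m$ and $p\in[1,\infty]$.
\begin{enumerate}
\item[(i)] We have
\[
\lim_{L\to\infty}L^{2/3}\big(Q(x)-Q^L_p(x,a)\big)=W_p(x):=\min\{\mathcal W_p(\mu):\mu\text{ is optimal from }x\}<\infty.
\]
Moreover, $W_p(x)>0$ if and only if no ordinary measurable control attains $Q(x)$.
\item[(ii)] Let $a_L\in\mathcal A^L_p$ satisfy $a_L(0)=a$ and $J(a_L)\ge Q^L_p(x,a)-o(L^{-2/3})$. Suppose that $a_L\to\mu$ along a sequence $L\to\infty$. Then $\mu$ is optimal and $\mathcal W_p(\mu)=W_p(x)$. Along this sequence, for every compact interval $I_0\subset\mathcal C_\mu$,
\[
\lim_{\rho\to0}\limsup_{L\to\infty}\Big|L^{-1/3}N_\rho(a_L,I_0)-\int_{I_0}\Omega_p(z_\mu(t))\dd t\Big|=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be the infimum of $\mathcal W_p$ over the optimal controls. By Proposition~\ref{prop:up}, the upper limit in (i) is finite and at most $W$.

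Let $a_L\to\mu$ be as in (ii). Then $J(a_L)\to Q(x)$, so $\mu$ is optimal. Pass to a subsequence along which $\tau^{-2}(Q(x)-J(a_L))$ has a limit $W'\le W$. Let $I\subset\mathcal C_\mu$ be a finite union of disjoint compact intervals. Fix $\eps$, then a small $\rho$, and divide $I$ into sufficiently short intervals $\Delta_j$ with left ends $t_j$. Along a further subsequence, the limits $y_j$ of Lemma~\ref{lem:low} exist.

Apply that lemma on $\Delta_1,\Delta_2,\dots$ in turn. After each application the controls still converge to $\mu$, still lose $O(\tau^2)$, and still equal $a_L$ on the remaining intervals. The final controls earn at most $Q(x)$. Therefore
\begin{equation}\label{eq:sum}
W'\ge(1-\eps)^2\sum_je^{-\gamma t_j}\Psi_p(z_\mu(t_j))\,|\Delta_j|\,\Theta(y_j).
\end{equation}
Since $\Theta\ge1$, this gives $W'\ge\mathcal W_p(\mu)\ge W$. Hence $W'=\mathcal W_p(\mu)=W$. Every sequence $L\to\infty$ has a subsequence for which such $a_L$ and $\mu$ exist. Thus the limit in (i) exists and the minimum is attained.

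We have $\mathcal W_p(\mu)=0$ exactly when $\mathcal C_\mu$ is empty. By regularity and Proposition~\ref{prop:arc}, this happens exactly when $\mu$ is an ordinary control. This proves (i).

For the count, choose $I\supset I_0$ with $\int_Ie^{-\gamma t}\Psi_p\ge W-\eps$, and a fine partition containing the ends of $I_0$. For every sufficiently small $\rho$, \eqref{eq:sum} gives
\[
\sum_{\Delta_j\subset I_0}|\Delta_j|(\Theta(y_j)-1)\le C\eps,
\]
where $C$ does not depend on $\eps$ or $\rho$. For each $\eps'>0$ we have $|y-1|\le\eps'+C_{\eps'}(\Theta(y)-1)$. Thus the limit of $\tau N_\rho(a_L,I_0)$, which is $\sum_{\Delta_j\subset I_0}y_j\Omega_p(z_\mu(t_j))|\Delta_j|$, differs from $\int_{I_0}\Omega_p$ by at most $C\eps'+C'_{\eps'}\eps$. This holds along a subsequence of any subsequence, and (ii) follows.
\end{proof}

\section{Generic dynamics and rewards}\label{sec:gen}

We now remove the hypothesis on the optimal controls. Fix $\gamma$, and let $\mathcal D$ be the set of pairs $(f,r)$ satisfying Assumption~\ref{ass}. It is open in $C^\infty(\R^{n+m};\R^{n+1})$ with the Whitney topology, which is a Baire space.

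\subsection{Generic regularity}
We use the following consequence of the multijet transversality theorem~\cite[Chapter II, Theorem 4.13]{GG}. Consider jets of $(f,r)$ of a fixed order at finitely many distinct points.
\begin{itemize}
\item[(T)] Suppose that the base points are determined by a parameter of dimension $d$. Suppose that a semialgebraic condition on the parameter and the jets defines, for each value of the parameter, a set of jets of codimension greater than $d$. Then, for $(f,r)$ in a residual set, the condition holds for no value of the parameter.
\end{itemize}
Indeed, the projection of this set to the multijet bundle is semialgebraic, of dimension less than that of a fiber. It is thus a finite union of submanifolds~\cite{BCR} whose codimension exceeds the dimension of the base, and a transverse section misses them.

The actions mixed by $\mu$ are only measurable in time, so identities involving them cannot be differentiated. The next lemma, proved in the Appendix, overcomes this difficulty.

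\begin{lemma}\label{lem:formal}
Let $\mathcal O\subset\R^d\times\R^e$ be open, and let $V:\mathcal O\to\R^d$ and $F:\mathcal O\to\R^k$ be smooth. Let $z$ be Lipschitz and $\upsilon$ measurable. Suppose that, on a set $E\subset\R$ of positive measure,
\[
(z,\upsilon)\in\mathcal O,\qquad\dot z=V(z,\upsilon),\qquad F(z,\upsilon)=0.
\]
Then there is a smooth curve in $\mathcal O$ that satisfies both equations to infinite order at time $0$.
\end{lemma}

Our second main result is the following.

\begin{theorem}\label{thm:gen}
There is a residual set $\mathcal G\subset\mathcal D$ such that, for $(f,r)\in\mathcal G$, every point at which $Q$ has a second-order Taylor expansion is a regular state. Consequently, for $(f,r)\in\mathcal G$ and almost every $x$, every optimal relaxed control is supported on at most two actions at almost every time, and the conclusions of Theorem~\ref{thm:main} hold for all $a\in\R^m$ and all $p\in[1,\infty]$.
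\end{theorem}

\begin{proof}
The second statement follows from the first by Alexandrov's theorem, since $Q$ is semiconvex. Let $Q$ have a second-order expansion at $x$, let $\mu$ be optimal from $x$, and write $z=z_\mu$. We show that if $\mu$ is not regular, then $(f,r)$ satisfies one of finitely many conditions of the kind excluded by (T).

\emph{Step 1: two identities.} First,
\begin{equation}\label{eq:rest}
\dot x(t)=0\ \Longrightarrow\ \dot z(t)=0\qquad\text{for a.e. }t.
\end{equation}
Indeed, $0\le Q(y)-J(y,\mu)\le C|y-x|^2$ for all $y$. Let $y(t)$ be the trajectory of $\mu$ from $y$. Dynamic programming gives
\[
Q(y)-J(y,\mu)\ge e^{-\gamma t}\big(Q(y(t))-J(y(t),\mu_{t+\cdot})\big)\ge0.
\]
The map $y\mapsto y(t)$ is bi-Lipschitz and onto. Hence $|Q(y)-Q(x(t))-\psi(t)\cdot(y-x(t))|\le C_T|y-x(t)|^2$ for all $y$ and $t\le T$. It follows that $|\psi(t)-\psi(t')|\le C_T|x(t)-x(t')|$, which proves~\eqref{eq:rest}.

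Second, for a.e.\ $t$,
\begin{equation}\label{eq:tan}
\omega(X(z,a),\dot z)=0\qquad\text{for every maximizer $a$ at }z(t).
\end{equation}
To see this, let $z$ and $\sup_bH(z,b)$ be differentiable at $t$. For each maximizer $a$, the function $g(z(\cdot),a)$ has a minimum at $t$. By~\eqref{eq:dH}, the left side of~\eqref{eq:tan} is then the same for all maximizers. Its $\mu_t$-average is $\omega(\dot z,\dot z)=0$.

\emph{Step 2: the degenerate configurations.} For a.e.\ $t$, write
\[
\dot z=\sum_{i=0}^{k-1}\theta_iX_i,\qquad X_i=X(z,a_i),\quad a_i\in\operatorname{supp}\mu_t,\quad\theta_i>0,
\]
with $k\ge1$ minimal. We do not require $\sum\theta_i=1$. Then $k\le2n+1$, the $a_i$ are distinct, and the $X_i$ are linearly independent if $\dot z\ne0$. At almost every time at which $z$ is neither simple nor double, one of the following holds after relabeling:
\begin{enumerate}
\item[(a)] $k\ge3$, in which case $\omega(X_1,X_2)=0$ by~\eqref{eq:goh};
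\item[(b)] $k\le2$ and there is a further maximizer $a_k$;
\item[(c)] $k=2$ and $\det D_a^2H(z,a_1)=0$;
\item[(d)] $k=2$, there are exactly two maximizers, both are nondegenerate, and $\kappa=0$.
\end{enumerate}
Indeed, if none holds and $z$ is not simple, then $\mu_t=\mm(u,z)$ with $0<u<1$ and $\kappa\ne0$. At almost every such time $\ddot s=0$, so $\kappa_0=u\kappa$ and $\kappa_1=(1-u)\kappa$ are nonzero, and $z$ is double.

Put $k'=k+1$ in case (b) and $k'=k$ otherwise, and write $f_i=f(x,a_i)$. In case (d),
\[
w=D_xh_1\cdot f_0-D_xh_0\cdot f_1+\gamma\psi\cdot(f_1-f_0).
\]
Thus $\kappa=Yw$ is a rational function of $\psi$ and of the $2$-jets of $(f,r)$ at $(x,a_0)$ and $(x,a_1)$, defined whenever both matrices $D_a^2H$ are invertible. It depends on $D^2_xr(x,a_1)$ only through the additive term
\begin{equation}\label{eq:kdep}
D^2_xr(x,a_1)\,[f_0,\ f_1-f_0].
\end{equation}

Suppose that $\mu$ is not regular. Then one of the four cases holds, with a fixed $k$, on a set $E$ of positive measure. By~\eqref{eq:rest}, we may assume that either $\dot z=0$ on $E$, or a fixed component of $\dot x$ is nonzero on $E$.

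\emph{Step 3: the case $\dot z=0$.} Take one time in $E$ and normalize $\sum\theta_i=1$. The parameter $(z,a_i,\theta_i)$ has dimension $2n+k'm+k-1$. The equations
\[
D_aH(z,a_i)=0,\quad H(z,a_i)=H(z,a_0)\quad(i<k'),\qquad\sum_{i<k}\theta_iX_i=0
\]
are $2n+k'm+k'-1$ independent affine conditions on the $2$-jets at the points $(x,a_i)$. In case (b), (T) applies. In cases (a), (c) and (d), the additional equation does not vanish identically on this affine space, as~\eqref{eq:kdep} shows for (d). The codimension therefore increases by at least one, and (T) applies again.

\emph{Step 4: the case $\dot x\ne0$.} Superscripts will denote components. Say that $\dot x^1\ne0$ on $E$. If $k\ge2$, then $X_0$ and $X_1$ are independent and $\omega$-orthogonal, so $n\ge2$. In case (d), put $\chi=\dot x^1f_1^2-\dot x^2f_1^1$. Shrinking $E$, we are in one of two subcases: (d1) $\chi=0$ on $E$, or (d2) $\chi\ne0$ on $E$.

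By~\eqref{eq:tan}, on $E$ we have
\begin{equation}\label{eq:base}
\dot z=\sum_{i<k}\theta_iX_i,\qquad D_aH(z,a_i)=0\quad(i<k'),\qquad\omega(X_i,\dot z)=0\quad(1\le i<k').
\end{equation}
In cases (a), (c), (d1) and (d2) we also have an \emph{extra equation}, namely $\omega(X_1,X_2)=0$, $\det D_a^2H(z,a_1)=0$, $\chi=0$ and $\kappa=0$ respectively.

Select $\upsilon=(a_i,\theta_i)$ measurably, substitute $\sum\theta_iX_i$ for $\dot z$ in all equations but the first, and apply Lemma~\ref{lem:formal}. The set $\mathcal O$ is defined by the conditions that the $a_i$ are distinct, $\theta_i>0$ and $\dot x^1\ne0$, and in case (d2) also that $\chi\ne0$ and both matrices $D^2_aH$ are invertible. We obtain smooth curves that satisfy all the equations to infinite order at $0$. Reparametrize them so that $x^1(t)=x^1(0)+t$. This multiplies the $\theta_i$ by a common nonzero factor.

Let $N$ be large and $\mathcal R=\R[t]/(t^N)$. As the parameter we take the Taylor polynomials of degree $N$ of $z$, $a_i$ and $\theta_i$. Its dimension is
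\[
U(N+1)+1,\qquad U:=2n-1+k'm+k.
\]
Read in $\mathcal R$, the equations are semialgebraic conditions on this parameter and on the $(N+1)$-jets of $(f,r)$ at the points $c_i(0)$, where $c_i(t)=(x(t),a_i(t))$.

Fix the parameter. Near $t=0$ the $c_i$ are disjoint embedded arcs, and both $f$ and the full gradient of $r$ can be prescribed arbitrarily along such arcs. Hence the affine map from the jets to $(X_i,D_aH(z,a_i))_{i<k'}\in\mathcal R^{k'(2n+m)}$ is onto. The first equation in~\eqref{eq:base} can be solved for $X_0$, and $\dot z(0)\ne0$. Therefore~\eqref{eq:base} defines an affine space $\mathcal L$ of jets of codimension $N(U+k'-k)$. In case (b), (T) applies for large $N$.

In the other cases we use translations of $\mathcal L$ that depend linearly on $\phi\in\mathcal R$. Changes of the $X_i$ are realized through a linear right inverse of the linear part of the map above. In changes of $r$, the letter $t$ stands for $x^1-x^1(0)$.
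\begin{itemize}
\item[(a)] Since $n\ge2$, there are $E_1,E_2\in\mathcal R^{2n}$ with $\omega(E_i,\dot z)=0$ and $\omega(E_1,E_2)=1$. Add $\phi E_1$ to $X_1$ and $\phi E_2$ to $X_2$, and compensate in $X_0$. The extra equation is monic of degree two in $\phi$.
\item[(c)] Add $\frac12\phi(t)|a-a_1(t)|^2$ to $r$ near $c_1$. The extra equation is monic of degree $m$ in $\phi$.
\item[(d1)] Add $\phi\,(e_2,\dot\psi^2e_1)$ to $X_1$, where $e_1,e_2$ are the first two basis vectors of $\R^n$, and compensate in $X_0$. This vector is $\omega$-orthogonal to $\dot z$, and $\chi$ increases by $\phi$.
\item[(d2)] Add $\frac12\phi(t)(x^2-x^2(t))^2$ to $r$ near $c_1$. The form $\mathrm dx^2-\dot x^2\mathrm dx^1$ takes the value $\chi$ on $f_1$ and $-\theta_1\chi/\theta_0$ on $f_0$. By~\eqref{eq:kdep}, $\kappa$ changes by $-\phi\chi^2\theta_1(\theta_0+\theta_1)/\theta_0^2$. Neither $\chi$ nor $D_a^2H$ changes.
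\end{itemize}
In each case the extra equation becomes $\mathcal P(\phi)=0$, where $\mathcal P$ is a polynomial over $\mathcal R$ of degree $d\in[1,m+1]$ with an invertible leading coefficient.

Let $M=\lfloor N/(m+1)\rfloor$. The roots of $\mathcal P$ lie in at most $d$ classes modulo $t^M$. Otherwise, lift $\mathcal P$ and $d+1$ roots $\phi_i$ from distinct classes to power series. By Lagrange's formula, the leading coefficient equals
\[
\sum_i\frac{\mathcal P(\phi_i)}{\prod_{j\ne i}(\phi_i-\phi_j)},
\]
which vanishes at $t=0$ to order at least $N-d(M-1)>0$. This is impossible.

The roots thus form a set of codimension at least $M$ in $\mathcal R$. Since this holds along every translate, the extra equation has codimension at least $M$ in $\mathcal L$. The total codimension is at least $NU+M$, which exceeds $U(N+1)+1$ for large $N$. Hence (T) applies.

We take for $\mathcal G$ the intersection of $\mathcal D$ with the finitely many residual sets obtained in Steps 3 and 4.
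\end{proof}

\subsection{Persistence of a positive limit}
A small perturbation of the data cannot remove the term of order $L^{-2/3}$.

\begin{proposition}\label{prop:open}
Let $(f,r)\in\mathcal D$, and let $x$ be a regular state with $W_p(x)>0$. For all data sufficiently close to $(f,r)$ in the uniform $C^3$ norm and all states sufficiently close to $x$, no ordinary control is optimal.
\end{proposition}

\begin{proof}
Otherwise there are data and states converging to $(f,r)$ and $x$ that have optimal ordinary controls. Along a subsequence these controls converge to an optimal $\mu$, and their pairs converge to $z_\mu$. Since $W_p(x)>0$, there is a compact interval $I\subset\mathcal C_\mu$ of positive length mapped into a chart.

The two local maximizers persist for the perturbed data, with $\kappa_0,\kappa_1\ge c>0$. The corresponding functions $s_j$, evaluated along the pairs, tend to zero uniformly on $I$. An ordinary control has $u\in\{0,1\}$, so $\ddot s_j\ne0$ a.e.\ by~\eqref{eq:s}, and hence $s_j\ne0$ a.e. The maximum principle and~\eqref{eq:s} then give $|s_j|''\ge c$ on $I$ in the sense of distributions. This contradicts $s_j\to0$.
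\end{proof}

\section{The roles of $L$ and $p$}\label{sec:p}

\subsection{Stability and oscillation}
For a fixed $c>1$, the estimate of~\cite[Lemma 3.2]{CK} bounds $Q^{cL}-Q^L$ by a constant. At a regular state, Theorem~\ref{thm:main} gives
\[
Q^{cL}_p(x,a)-Q^L_p(x,a)=(1-c^{-2/3})W_p(x)L^{-2/3}+o(L^{-2/3}).
\]
The norm enters the asymptotics only through $\sigma_p$.

\begin{cor}\label{cor:p}
Let $1\le p\le p'\le\infty$ and $\varsigma=m^{1/p-1/p'}$. At every double point with $\kappa_0,\kappa_1>0$,
\[
\Omega_p\le\Omega_{p'}\le\varsigma^{1/3}\Omega_p,\qquad\varsigma^{-2/3}\Psi_p\le\Psi_{p'}\le\Psi_p,\qquad\Psi_p\Omega_p^2=\frac\beta2.
\]
\end{cor}

\begin{proof}
From $\|\cdot\|_{p'}\le\|\cdot\|_p\le\varsigma\|\cdot\|_{p'}$ we get $\sigma_{p'}\le\sigma_p\le\varsigma\sigma_{p'}$. Now use~\eqref{eq:Psi} and~\eqref{eq:split}.
\end{proof}

Along a given optimal relaxed control, the limiting frequency is thus nondecreasing in $p$. The local loss $L^{-2/3}\Psi_p$ times the square of the local frequency $L^{1/3}\Omega_p$ depends on neither $L$ nor $p$. To leading order, every norm gives the same local trade-off between accuracy and oscillation.

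\subsection{An example}
Let $1\le j\le m$. Let $e\in\R^m$ have its first $j$ entries equal to one and the others zero, and put $\bar a=a\cdot e/j$. Take
\[
f(x,a)=\sin(\pi\bar a/2)\,e_1,\qquad r(x,a)=\cos x^1-1-\varphi\big((1-\bar a^2)^2+|a-\bar ae|^2\big).
\]
Here $\varphi$ is smooth and nondecreasing, equal to the identity up to a level $M\ge1$, and constant beyond $M+1$. Assumption~\ref{ass} holds if $M$ is large in terms of $\gamma$.

At $x=0$ we have $Q(0)=0$. The only optimal relaxed control is $\frac12(\delta_e+\delta_{-e})$, and its pair is $z\equiv0$. Near this point, $\alpha_1=e$, $\alpha_0=-e$ and $s=2\psi^1$, so that $w=2(\gamma\psi^1+\sin x^1)$ and $\kappa_0(0)=\kappa_1(0)=2$. Hence $0$ is a regular state.

H\"older's inequality gives $\|\dot a\|_p\ge j^{1/p}|\dot{\bar a}|$. The segment from $-e$ to $e$ is therefore an optimal path, and
\[
\sigma_p=j^{1/p}\int_{-1}^1(1-v^2)^2\dd v=\frac{16}{15}j^{1/p}.
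\]
Theorem~\ref{thm:main} yields
\[
Q(0)-Q^L_p(0,a)\sim\frac2\gamma\Big(\frac{j^{1/p}}{5L}\Big)^{2/3},\qquad L^{1/3}\Omega_p=\frac14\Big(\frac{5L}{j^{1/p}}\Big)^{1/3}.
\]
The choices $j=1$ and $j=m$ show that all the inequalities in Corollary~\ref{cor:p} are attained. By Proposition~\ref{prop:open} and Theorem~\ref{thm:gen}, for all $n$ and $m$ there is a nonempty open subset of $\mathcal D$ whose generic elements have $W_p(x)>0$ for almost every $x$ in a fixed ball.

\section{Discussions}\label{sec:dis}

Under Assumption~\ref{ass}, for generic data and almost every state, there are two regimes. If an ordinary optimal control exists, the Lipschitz constraint costs $o(L^{-2/3})$. If none exists, it costs $(W_p(x)+o(1))L^{-2/3}$ with $W_p(x)>0$. In the second regime, the smallest $L$ that achieves a small loss $\eps$ is asymptotic to $(W_p(x)/\eps)^{3/2}$, and asymptotically optimal controls switch at a rate of order $\eps^{-1/2}$ in every norm. Their oscillation is a feature of the problem itself.

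We have not identified the leading term when $W_p(x)=0$. At states that are not regular, such as those of symmetric problems in which three actions are mixed, we prove the bound $O(L^{-2/3})$ but not the existence of a limit. Discounts $\gamma\le2\lambda$ are not covered. Finally, our results concern exact value functions and asymptotically optimal controls. They do not account for the time step or the training error in HJDQN.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:formal}}
Write $\xi(t)=(z(t),\upsilon(t))$. Let $\mathcal M\subset\mathcal O$ be a smooth submanifold of least dimension that contains $\xi(t)$ for all $t$ in some subset of $E$ of positive measure. Replace $E$ by a bounded such subset. Call a function \emph{flat} at a point if it vanishes there with all its derivatives. Minimality has the following consequence.
\begin{itemize}
\item[($*$)] If a smooth function $\varphi$ on a coordinate patch of $\mathcal M$ vanishes at $\xi(t)$ for all $t$ in a measurable set $E'\subset E$, then $\varphi$ is flat at $\xi(t)$ for a.e.\ $t\in E'$.
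\end{itemize}
Indeed, $\{\varphi=0,\ \mathrm d\varphi\ne0\}$ is a submanifold of smaller dimension. Hence $\mathrm d\varphi(\xi(t))=0$ for a.e.\ $t\in E'$, and we can repeat the argument with the partial derivatives of $\varphi$.

Shrinking $E$, we may assume that the projection $\mathcal M\to\R^d$ has the same rank $j$ at all points of $\xi(E)$. After a further shrinking and a permutation of the coordinates of $\R^d$, the set $\xi(E)$ lies in one patch with coordinates $(u,v)$, $u\in\R^j$, in which the projection is
\[
(u,v)\mapsto(u,h(u,v)).
\]
The rank condition says that $D_vh=0$ on $\xi(E)$. By ($*$), $D_vh$ is flat at $\xi(t)$ for a.e.\ $t\in E$. Split $V=(V',V'')$ accordingly. We claim that
\begin{equation}\label{eq:tangent}
V''=D_uh\,V'\qquad\text{at }\xi(t),\text{ for a.e. }t\in E.
\end{equation}

Let $\nu$ be the image of the Lebesgue measure on $E$ under $t\mapsto(t,\xi(t))$. It is a finite measure on $\R^K$, where $K=1+d+e$. By the differentiation theorem for Radon measures, for a.e.\ $t\in E$ there is $c>0$ such that the ball of radius $\delta$ around $(t,\xi(t))$ has $\nu$-measure at least $3c\delta^K$ for all small $\delta$. For each such $\delta$ there is therefore $t'\in E$ with
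\[
|\xi(t')-\xi(t)|\le\delta,\qquad c\delta^K\le|t'-t|\le\delta.
\]
By flatness of $D_vh$,
\[
h(u(t'),v(t'))-h(u(t),v(t))=h(u(t'),v(t))-h(u(t),v(t))+O(\delta^{K+1}).
\]
On $E$, both $u$ and $h(u,v)$ are components of $z$, which has derivative $V(\xi(t))$ at $t$. Dividing by $t'-t$ and letting $\delta\to0$ proves~\eqref{eq:tangent}.

By ($*$), there is a point $(u_0,v_0)\in\xi(E)$ at which both $V''-D_uh\,V'$ and $F|_{\mathcal M}$ are flat. Solve $\dot u=V'(u,v_0)$ with $u(0)=u_0$. The curve $(u(t),v_0)$ in $\mathcal M$ satisfies $\dot z=V$ and $F=0$ to infinite order at $t=0$. \qed

\end{document}
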